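# A Short Proof of Global Convergence for the Fischer–Burmeister Active-Set Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Elsobky and Ashry proposed the Fischer–Burmeister active-set trust-region (FBACTR) algorithm for nonlinear bilevel programming. This paper derives their two main convergence theorems from three short lemmas. The update rules and assumptions are those used in their proofs: the problem functions and their first two derivatives are bounded, the equality-constraint gradients are uniformly independent, and the Hessian approximations are bounded. Their assumption of bounded multipliers is not needed. The equality residuals are shown to be square summable, whether or not the two penalty parameters stay bounded. If the penalty parameter of the inequality constraints is bounded, as in the original analysis, then the stationarity measure has lower limit zero. An example shows that this last hypothesis cannot be removed.

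**Keywords:** bilevel optimization; active set; trust region; least-squares multiplier; global convergence

**MSC:** 65K05; 90C30; 90C55

## 1. Introduction

Consider the nonlinear bilevel programming problem

$$
\min_v\ f_u(v,w)\quad\text{s.t.}\quad g_u(v,w)\le0,\qquad w\in\operatorname*{argmin}_{w'}\{f_l(v,w'):g_l(v,w')\le0\}.
$$

Elsobky and Ashry [1] replace the lower level by its Karush–Kuhn–Tucker conditions, with multiplier $\lambda$, and smooth the complementarity conditions by a perturbed Fischer–Burmeister function. With $x=(v,w,\lambda)$, $f=f_u$ and $g=g_u$, this gives

$$
\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad c(x)=0. \tag{1}
$$

Here $c$ consists of $\nabla_wf_l+\nabla_wg_l\,\lambda$ and the functions $(g_{l_j}^2+\lambda_j^2+\hat\varepsilon)^{1/2}-\lambda_j+g_{l_j}$, for a fixed $\hat\varepsilon>0$. The FBACTR algorithm is a trust-region method for (1). It uses a penalty parameter $r_k$ for the inequalities and a penalty parameter $\sigma_k$ for the equalities.

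The main results of [1] are its Theorems 2 and 3. They state that $c(x_k)\to0$ and that a stationarity measure has lower limit zero. They are proved under smoothness, boundedness and rank assumptions, and under the standing hypothesis of [1, Section 3.4] that $r_k$ is bounded. The argument is in the style of Dennis, El-Alem and Maciel [2]. It rests on seventeen lemmas and treats bounded and unbounded $\sigma_k$ separately in each theorem. For feasibility when $r_k\to\infty$, it refers to [3]. We know of no shorter proof for this algorithm.

We prove both results from the definitions, under the assumptions of Section 3.1. Theorem 1 gives the stronger conclusion $\sum_k\|c(x_k)\|^2<\infty$, with no bound on $r_k$. Theorem 2 gives the stationarity result for bounded $r_k$.

Two known ideas are used.

- The merit function is divided by the penalty parameter, as in Byrd, Gilbert and Nocedal [4] and, recently, Oztoprak and Byrd [5, Theorem 3.8]. In [1] this is done between consecutive increases of $\sigma_k$.
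- Fletcher's least-squares multiplier [6] is Lipschitz continuous and makes the Lagrangian gradient orthogonal to normal steps. Powell and Yuan [7] use this to control the penalty parameter of a trust-region method, and estimate (13) below is of their type. See also [8, Section 2.1].

Those works concern other algorithms, which do not have the parameter $r_k$. What is added here is a telescoping estimate that covers both parameters, and the two-case argument for Theorem 2.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c_k=c(x_k)$, $g_k=g(x_k)$, and so on. The columns of $\nabla c$ and $\nabla g$ are the constraint gradients. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Kb$ for a constant $K>0$ that depends neither on the iteration nor on the trial step.

Section 2 describes the algorithm, and Section 3 contains the proof. Section 4 gives examples and a comparison with [1], and Section 5 concludes.

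## 2. The Active-Set Trust-Region Method

Following [9], let $P(x)$ be the diagonal matrix whose $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise. Put

$$
h(x)=\tfrac12\|P(x)g(x)\|^2=\tfrac12\sum_i\max\{g_i(x),0\}^2,\qquad\text{so that}\qquad\nabla h=\nabla g\,Pg .
$$

The Lagrangian and the merit function are

$$
\ell(x,\mu)=f(x)+\mu^Tc(x),\qquad \Phi(x,\mu;r;\sigma)=\ell(x,\mu)+rh(x)+\sigma\|c(x)\|^2 .
$$

### 2.1. The Trust-Region Technique

Let $\ell_k=\ell(x_k,\mu_k)$, and let $H_k$ be a symmetric approximation to the Hessian of $\ell$. The model at iteration $k$ is

$$
\begin{aligned}
q_k(s)&=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks+\tfrac{r_k}2\|P_k(g_k+\nabla g_k^Ts)\|^2\\
&=q_k(0)+p_k^Ts+\tfrac12s^TB_ks,
\end{aligned}
$$

where $p_k=\nabla_x\ell_k+r_k\nabla h_k$ and $B_k=H_k+r_k\nabla g_kP_k\nabla g_k^T$. The columns of $Y_k$ form a basis of the null space of $\nabla c_k^T$. The basis is orthonormal, as formulas [1, (24)–(25)] presuppose.

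A trial step for a radius $\delta$ has the Byrd–Omojokun form $s=s^n+s^t$ [10]. The *Cauchy decrease* of a quadratic in a ball about the origin is its largest decrease along the steepest-descent ray within that ball. Fix $\zeta\in(0,1)$.

- **The normal component.** The vector $s^n$ lies in the range of $\nabla c_k$ and in the ball of radius $\zeta\delta$. It achieves at least a fixed positive fraction of the Cauchy decrease of $d\mapsto\|c_k+\nabla c_k^Td\|^2$ in that ball.

- **The tangential component.** We have $s^t=Y_k\bar s^t$, where $\bar s^t$ lies in the ball of radius $(\delta^2-\|s^n\|^2)^{1/2}$. It achieves at least a fixed positive fraction of the Cauchy decrease of $d\mapsto q_k(s^n+Y_kd)$ in that ball. Thus $\|s\|\le\delta$.

- **The multiplier.** The least-squares problem [1, (34)] gives $\mu^+=M(x_k+s,r_k)$, where
$$
M(\cdot,r)=-(\nabla c^T\nabla c)^{-1}\nabla c^T(\nabla f+r\nabla h). \tag{2}
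$$

- **The reductions.** Put
$$
\begin{aligned}
N&=\|c_k\|^2-\|c_k+\nabla c_k^Ts\|^2,\\
T&=q_k(s^n)-q_k(s),\\
E&=q_k(s^n)-q_k(0)+(\mu^+-\mu_k)^T(c_k+\nabla c_k^Ts).
\end{aligned}
$$
Since $\nabla c_k^Ts^t=0$, the numbers $N\ge0$ and $T\ge0$ are the decreases achieved by the two components. The predicted and actual reductions of [1] are
$$
Pred=T-E+\sigma N,\qquad Ared=\Phi(x_k,\mu_k;r_k;\sigma)-\Phi(x_k+s,\mu^+;r_k;\sigma).
$$

### 2.2. The FBACTR Algorithm

**Algorithm 1.**

**Step 0.** Choose $x_0$, $\mu_0$, $\beta_0>0$, $\alpha_1,\tau_1\in(0,1)$, $0<\delta_{\min}\le\delta_{\max}$ and $\varepsilon_1,\varepsilon_2\ge0$. Set $r_0=\sigma_{-1}=1$ and $k=0$.

**Step 1.** Stop if $\|Y_k^T\nabla_x\ell_k\|+\|\nabla h_k\|+\|c_k\|\le\varepsilon_1$. Otherwise set $\sigma=\max\{\sigma_{k-1},r_k^2\}$ and take $\delta\in[\delta_{\min},\delta_{\max}]$.

**Step 2.** Compute $s$ and $\mu^+$ for the radius $\delta$. Stop if $\|s\|\le\varepsilon_2$.

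**Step 3.** If $N>0$ and $Pred\le\sigma N/2$, reset
$$
\sigma=2(E-T)/N+\beta_0. \tag{3}
$$

**Step 4.** If $Pred\le0$ or $Ared<\alpha_1Pred$, reject the trial, set $\delta=\tau_1\|s\|$, and return to Step 2. Otherwise accept it, and set $x_{k+1}=x_k+s$ and $\mu_{k+1}=\mu^+$. Denote the values at the accepted trial by $\delta_k$, $\sigma_k$, $T_k$, $E_k$, $Pred_k$ and $Ared_k$.

**Step 5.** Set $r_{k+1}=r_k$ if
$$
T_k\ge2\|\nabla h_k\|\min\{\|\nabla h_k\|,\delta_k\}, \tag{4}
$$
and $r_{k+1}=2r_k$ otherwise. Increase $k$ by one and return to Step 1.

For $N>0$, the test in Step 3 is equivalent to $\sigma\le2(E-T)/N$. Hence a reset requires $E>T$ and increases $\sigma$. For any trial, $\sigma$, $Pred$ and $Ared$ will mean the values after Step 3.

**Remark 1.** Algorithm 1 states the rules in the form in which the analysis of [1] uses them.

(a) Test (4) is [1, (68)], and its negation is [1, (62)]. It is misprinted with the opposite inequality in [1, (33)]. Example 2 shows that the stationarity theorem is false for the misprinted rule.

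(b) The bound $\sigma_k\ge r_k^2$ is used in [1, Lemma 14], although [1, (32)] imposes it in only one branch of the update. For bounded $r_k$ the difference is immaterial. In that case $r_k^2\lesssim1\le\sigma$, and imposing the bound changes $\sigma$ only finitely often. The proofs below need nothing more.

(c) A step is accepted when $Pred>0$ and $Ared/Pred\ge\alpha_1$, as in [1, Lemma 8]. The radius update of [1] is one way of choosing $\delta$ in Step 1.

## 3. Global Convergence Analysis

Except in Corollary 1, we consider a run that produces infinitely many iterates. Let $\Omega$ be a convex set containing all iterates and trial points.

### 3.1. Standard Assumptions

- **[A1]** The functions $f$, $g$ and $c$ are twice continuously differentiable on $\Omega$.
- **[A2]** These functions and their first and second derivatives are bounded on $\Omega$.
- **[A3]** On $\Omega$, the matrix $\nabla c$ has full column rank and $(\nabla c^T\nabla c)^{-1}$ is bounded.
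- **[A4]** The sequence $\{H_k\}$ is bounded.

These differ from the list in [1] in two ways. First, $\{\mu_k\}$ is not assumed to be bounded. Second, the bounds on $f$, $\nabla f$ and $\nabla^2f$ are written out. The list in [1] omits them, but they are used there in the proofs of Theorem 2, Lemma 18 and Lemma 5, respectively. See also Example 3.

Since $\Omega$ is convex, the maps $\nabla f$, $\nabla c$, $\nabla g$ and $Pg=\max\{g,0\}$ are bounded and Lipschitz on $\Omega$. So is $(\nabla c^T\nabla c)^{-1}$, by the identity $G_1^{-1}-G_2^{-1}=G_1^{-1}(G_2-G_1)G_2^{-1}$. Products of bounded Lipschitz maps are bounded and Lipschitz. This applies to $\nabla h$, and for $r\ge1$ it gives

$$
\|M(x,r)\|\lesssim r,\qquad\|M(x,r)-M(y,r)\|\lesssim r\|x-y\|\qquad(x,y\in\Omega), \tag{5}
$$

with constants independent of $r$. In particular, $\|\mu_k\|$ and $\|\mu^+\|$ are $\lesssim r_k$. Also $\|B_k\|\lesssim r_k$ and $1\le r_k\le r_k^2\le\sigma$.

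### 3.2. Main Lemmas

The first lemma collects standard estimates; compare [1, Lemmas 1 and 5–7].

**Lemma 1.** *Assume A1–A4. Every trial of every iteration $k$ satisfies*

$$
\|s^n\|\lesssim\|c_k\|,\qquad N\gtrsim\|c_k\|\min\{\|c_k\|,\delta\}, \tag{6}
$$

$$
T\gtrsim\gamma\min\{\gamma/r_k,\delta\},\qquad\text{where }\gamma=\|Y_k^T(p_k+B_ks^n)\|, \tag{7}
$$

$$
Pred\ge\sigma N/2, \tag{8}
$$

$$
|Pred-Ared|\lesssim\sigma\|s\|^2. \tag{9}
$$

**Proof.** Let a quadratic have gradient $b$ at the origin and Hessian of norm at most $\beta$, where $\beta>0$. A step of length $t=\min\{\|b\|/\beta,\rho\}$ along $-b$ decreases it by at least $t\|b\|-\beta t^2/2\ge t\|b\|/2$. This is Powell's lower bound [11] for the Cauchy decrease in the ball of radius $\rho$.

For the tangential component, $\|b\|=\gamma$, $\beta\lesssim r_k$ and $\rho\ge(1-\zeta^2)^{1/2}\delta$. This gives (7). For the normal component, $\|b\|=2\|\nabla c_kc_k\|\gtrsim\|c_k\|$ by A3, while $\beta\lesssim1$ and $\rho=\zeta\delta$. This gives the bound on $N$.

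Since $N\ge0$, we have $\|\nabla c_k^Ts^n\|\le2\|c_k\|$. The identity $s^n=\nabla c_k(\nabla c_k^T\nabla c_k)^{-1}\nabla c_k^Ts^n$ then completes (6).

If $N>0$, Step 3 enforces (8). If $N=0$, then (6) gives $c_k=0$ and $s^n=0$, so $E=0$ and $Pred=T\ge0$.

Finally, with $x^+=x_k+s$,

$$
\begin{aligned}
Pred-Ared={}&\big[\ell(x^+,\mu_k)+r_kh(x^+)-q_k(s)\big]\\
&+(\mu^+-\mu_k)^T\big[c(x^+)-c_k-\nabla c_k^Ts\big]\\
&+\sigma\big[\|c(x^+)\|^2-\|c_k+\nabla c_k^Ts\|^2\big].
\end{aligned}
$$

At $x_k$, the function $\ell(\cdot,\mu_k)+r_kh$ has value $q_k(0)$ and gradient $p_k$. Its gradient has Lipschitz constant $\lesssim r_k$, and $\|B_k\|\lesssim r_k$. So the first bracket is $O(r_k\|s\|^2)$. The vectors $c(x^+)$ and $c_k+\nabla c_k^Ts$ are bounded and differ by $O(\|s\|^2)$, so the other two brackets are $O(\|s\|^2)$. Since $\|\mu^+-\mu_k\|\lesssim r_k\le\sigma$, (9) follows. □

The next lemma puts the backtracking argument of [1, Lemmas 9 and 10] in a form that serves both theorems.

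**Lemma 2.** *Assume A1–A4. Let $\mathcal K$ be a set of iterations, and let $\{\eta_k\}$ be bounded and nonnegative. Suppose that every trial of every iteration $k\in\mathcal K$ satisfies $Pred\gtrsim\sigma\eta_k\min\{\eta_k,\delta\}$. Then*

$$
Ared_k\gtrsim\sigma_k\eta_k^2\qquad(k\in\mathcal K).
$$

**Proof.** We may assume $\eta_k>0$, so that $Pred>0$ at each trial. By (9), a rejected trial satisfies

$$
(1-\alpha_1)Pred<Pred-Ared\lesssim\sigma\|s\|^2 .
$$

Since $0<\|s\|\le\delta$, it follows that $\eta_k\min\{\eta_k,\|s\|\}\lesssim\|s\|^2$, and hence $\|s\|\gtrsim\eta_k$. The accepted radius is either at least $\delta_{\min}$ or equal to $\tau_1\|s\|$ for a rejected $s$. In both cases $\delta_k\gtrsim\eta_k$. Therefore $Ared_k\ge\alpha_1Pred_k\gtrsim\sigma_k\eta_k^2$. □

To compare successive iterations, define for $k\ge1$

$$
L_k=\ell_k+r_{k-1}h_k,\qquad\Phi_k=\Phi(x_k,\mu_k;r_{k-1};\sigma_{k-1})=L_k+\sigma_{k-1}\|c_k\|^2 .
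$$

Since $\mu_k=M(x_k,r_{k-1})$, assumption A2 and (5) give

$$
|L_k|\lesssim r_{k-1}\le\sigma_{k-1}^{1/2}. \tag{10}
$$

The definition of the actual reduction becomes

$$
Ared_k=\Phi_k-\Phi_{k+1}+(r_k-r_{k-1})h_k+(\sigma_k-\sigma_{k-1})\|c_k\|^2. \tag{11}
$$

### 3.3. Estimates When $r_k$ Is Bounded

If $\{r_k\}$ is bounded, it is eventually equal to a constant $\bar r$. For all large $k$, test (4) then holds and Step 1 leaves $\sigma$ unchanged. In this situation the implied constants may depend on $\bar r$.

**Lemma 3.** *Assume A1–A4, and let $\{r_k\}$ be bounded. For all large $k$,*

$$
\|Y_k^Tp_k\|=\|p_k\|, \tag{12}
$$

$$
E\lesssim\|c_k\|\,\delta\quad\text{at every trial}, \tag{13}
$$

$$
(\sigma_k-\sigma_{k-1})\|c_k\|^2\lesssim\|c_k\|, \tag{14}
$$

$$
T_k\gtrsim\|\nabla h_k\|^2\quad\text{if }\|p_k\|\le\|\nabla h_k\|. \tag{15}
$$

**Proof.** For large $k$ we have $\mu_k=M(x_k,\bar r)$ and $\mu^+=M(x_k+s,\bar r)$. By (2), $\nabla c_k^Tp_k=0$. This gives (12), and also $p_k^Ts^n=0$. Hence, by (5) and (6),

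$$
E=\tfrac12(s^n)^TB_ks^n+(\mu^+-\mu_k)^T(c_k+\nabla c_k^Ts)\lesssim\|s^n\|^2+\|s\|\,\|c_k\|\lesssim\|c_k\|\,\delta .
$$

This is (13).

If $\sigma_k>\sigma_{k-1}$, then $c_k\neq0$ and $\sigma_k$ was produced by (3) at some trial of iteration $k$. At that trial, (6), (13) and $T\ge0$ give

$$
\sigma_k\le2E/N+\beta_0\lesssim\max\{\delta/\|c_k\|,1\}.
$$

Thus $\sigma_k\|c_k\|\lesssim1$, which proves (14).

Finally, let $a=\|\nabla h_k\|\ge\|p_k\|$. At the accepted trial,

$$
T_k=-(p_k+B_ks^n)^Ts^t-\tfrac12(s^t)^TB_ks^t\le a\delta_k+\tfrac32\|B_k\|\delta_k^2 .
$$

If $\delta_k<a$, then (4) reads $T_k\ge2a\delta_k$, and the last display forces $a\lesssim\delta_k$. So $\min\{a,\delta_k\}\gtrsim a$ in every case, and (4) gives (15). □

### 3.4. Main Results for Global Convergence

The first theorem contains Theorems 1 and 2 of [1].

**Theorem 1.** *Under A1–A4, every infinite run of Algorithm 1 satisfies $\sum_k\|c_k\|^2<\infty$. In particular,*

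$$
\lim_{k\to\infty}\|c_k\|=0 .
$$

**Proof.** By (6) and (8), Lemma 2 applies to all iterations with $\eta_k=\|c_k\|$. Put $\Psi_k=\Phi_k/\sigma_{k-1}=L_k/\sigma_{k-1}+\|c_k\|^2$. Dividing (11) by $\sigma_k$, we obtain

$$
\|c_k\|^2\lesssim\frac{Ared_k}{\sigma_k}=\Psi_k-\Psi_{k+1}-L_k\Big(\frac1{\sigma_{k-1}}-\frac1{\sigma_k}\Big)+\frac{r_k-r_{k-1}}{\sigma_k}\,h_k .
$$

Both parameters are nondecreasing, and $\sigma_k\ge r_k^2\ge r_kr_{k-1}$. Together with (10), this gives

$$
|L_k|\Big(\frac1{\sigma_{k-1}}-\frac1{\sigma_k}\Big)\lesssim\frac1{\sqrt{\sigma_{k-1}}}-\frac1{\sqrt{\sigma_k}},\qquad
\frac{r_k-r_{k-1}}{\sigma_k}\,h_k\lesssim\frac1{r_{k-1}}-\frac1{r_k}.
$$

The sequence $\{\Psi_k\}$ is bounded, by (10) and A2. On summing over $k$, all three contributions telescope to bounded quantities. □

The second theorem is Theorem 3 of [1], with its standing hypothesis on $r_k$ written out.

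**Theorem 2.** *Under A1–A4, every infinite run of Algorithm 1 in which $\{r_k\}$ is bounded satisfies*

$$
\liminf_{k\to\infty}\big[\,\|Y_k^T\nabla_x\ell_k\|+\|\nabla g_kP_kg_k\|\,\big]=0. \tag{16}
$$

**Proof.** Suppose that (16) fails. Since $\nabla_x\ell_k=p_k-r_k\nabla h_k$, there is an $\varepsilon>0$ such that $\max\{\|p_k\|,\|\nabla h_k\|\}\ge\varepsilon$ for all large $k$. The implied constants may now depend on $\varepsilon$. By Theorem 1, $c_k\to0$. Each sufficiently large $k$ falls under one of two cases.

*Case 1: $\|p_k\|\ge\varepsilon$.* By (12) and (6), every trial has

$$
\gamma\ge\|p_k\|-\|B_k\|\,\|s^n\|\ge\varepsilon/2 .
$$

Hence $T\gtrsim\delta$, by (7) and $\delta\le\delta_{\max}$. By (13) and $c_k\to0$, every trial therefore has $E\le T/2$. So Step 3 makes no reset, and $Pred\ge T/2\gtrsim\delta$. Lemma 2 applies to these iterations with $\eta_k=1/\sigma_k$, and (11) gives

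$$
\sigma_k=\sigma_{k-1},\qquad\Phi_k-\Phi_{k+1}=Ared_k\gtrsim1/\sigma_k. \tag{17}
$$

*Case 2: $\|p_k\|<\varepsilon\le\|\nabla h_k\|$.* By (15), $T_k\gtrsim1$. By (13) and (14), both $E_k$ and $(\sigma_k-\sigma_{k-1})\|c_k\|^2$ are $\lesssim\|c_k\|$, which tends to zero. Hence (11) gives

$$
\Phi_k-\Phi_{k+1}\ge\alpha_1(T_k-E_k)-(\sigma_k-\sigma_{k-1})\|c_k\|^2\gtrsim1. \tag{18}
$$

Thus $\{\Phi_k\}$ is eventually decreasing. It is bounded below, because $\Phi_k\ge L_k$ and $|L_k|\lesssim\bar r$. Therefore $\Phi_k-\Phi_{k+1}\to0$.

By (18), Case 2 occurs only finitely often, so (17) holds for all large $k$. But then $\sigma_k$ is eventually constant, and $\Phi_k-\Phi_{k+1}$ is bounded away from zero. This is a contradiction. □

**Corollary 1.** *Under A1–A4, if $\varepsilon_1,\varepsilon_2>0$ and $r_k$ stays bounded, then Algorithm 1 stops after finitely many trials.*

**Proof.** Each rejection multiplies the radius by at most $\tau_1$, so the test in Step 2 makes every iteration finite. By Theorems 1 and 2, an infinite run would eventually meet the stopping test in Step 1. □

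## 4. Examples and Comparisons

Three examples show that the bound on $r_k$, the direction of test (4) and the bound on $f$ are needed.

Let $f_u=v$, and let the lower level minimize $w^2/2$ without constraints. Then $x=(v,w)$ and $c(x)=w$. At every point $\|Y^T\nabla_x\ell\|=1$, so (16) fails for every infinite run. Take

$$
x_0=(-2,0),\qquad\mu_0=0,\qquad H_k=I,\qquad\delta_{\min}=2,\qquad\varepsilon_1=\varepsilon_2=0 .
$$

In each example, $w_k=0$, $\mu_k=0$ and $s^n=0$. The tangential step is the unconstrained minimizer of its model. It lies inside the trust region, so it is the dogleg step used in [1].

**Example 1 (unbounded $r_k$).** Let $g=-v$. Suppose that $v_k\ge-2$ and $1+r_kv_k<0$, as holds for $k=0$. The step in $v$ is $t_k=-(1+r_kv_k)/(1+r_k)>0$, and

$$
1+r_k(v_k+t_k)=\frac{1+r_kv_k}{1+r_k}<0 .
$$

Hence $v_k+t_k<0$ and $t_k<2$. The step is accepted, because $Pred=(1+r_k)t_k^2/2>0$ and $Ared=Pred+t_k^2/2$. Since $r_{k+1}\ge r_k$, the supposition holds again for $k+1$.

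The run is therefore infinite, and it stays in $\Omega=[-2,0]\times\{0\}$. Assumptions A1–A4 and those listed in [1] all hold, yet (16) fails. By Theorem 2, $r_k\to\infty$.

**Example 2 (the misprinted test).** Repeat Example 1 with inequality (4) reversed, as in [1, (33)]. If $r_k=1$, then

$$
T_k=(1+v_k)^2/4\le2v_k^2=2\|\nabla h_k\|\min\{\|\nabla h_k\|,\delta_k\}.
$$

So $r_k=1$ for all $k$, and (16) fails although $r_k$ is bounded.

**Example 3 (unbounded $f$).** Let $g\equiv-1$ and $\Omega=\mathbb R\times\{0\}$. Algorithm 1 gives $r_k=1$ and $v_k=-2-k$. Every assumption holds except the bound on $f$, and (16) fails.

Table 1 compares the two proofs.

**Table 1.** Corresponding parts of the two analyses.

| Task | In [1] | Here |
|---|---|---|
| Estimates for one trial | Lemmas 1–7, three of them quoted | Lemma 1 |
| Lower bounds on the radius | Lemmas 8–11 and the nested cases in Theorem 3 | Lemma 2 |
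| Estimates for bounded $r_k$ | Lemmas 18–23 | Lemma 3 |
| $c_k\to0$ | Two cases for $\sigma_k$, and a quoted theorem for $r_k\to\infty$ | One telescoping sum |

The main saving comes from the factor $\delta$ in (13). Lemma 18 of [1] gives only $E\lesssim\|c_k\|$. Trials whose radius is small relative to $\|c_k\|$ must then be followed separately, using the refined error estimate [1, (41)]. With (13), the inequality $E\le T/2$ in Case 1 holds for all radii at once, and that part of the argument disappears.

In addition, (4) is used here only at accepted steps, which is where the algorithm tests it. The proof in [1] also applies it to rejected trials, through its Lemmas 19 and 20.

## 5. Conclusions

Under A1–A4, the equality residuals of the FBACTR algorithm are square summable. If $r_k$ is also bounded, the stationarity measure has lower limit zero. This recovers the main theorems of [1], strengthens the first of them, and removes the assumption of bounded multipliers.

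As in [1], these results concern the smoothed problem (1). The Fritz John statements for $r_k\to\infty$ in [1, Lemmas 16 and 17] are separate from the main theorems, and are neither used nor reproved here.

## References

1. Elsobky, B.; Ashry, G. An active-set Fischer–Burmeister trust-region algorithm to solve a nonlinear bilevel optimization problem. *Fractal Fract.* **2022**, *6*, 412.
2. Dennis, J.E.; El-Alem, M.; Maciel, M.C. A global convergence theory for general trust-region-based algorithms for equality constrained optimization. *SIAM J. Optim.* **1997**, *7*, 177–207.
3. El-Sobky, B. An active-set interior-point trust-region algorithm. *Pac. J. Optim.* **2018**, *14*, 125–159.
4. Byrd, R.H.; Gilbert, J.C.; Nocedal, J. A trust region method based on interior point techniques for nonlinear programming. *Math. Program.* **2000**, *89*, 149–185.
5. Oztoprak, F.; Byrd, R. A noise tolerant SQP algorithm for inequality constrained optimization. *arXiv* **2026**, arXiv:2604.14368.
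6. Fletcher, R. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*; Abadie, J., Ed.; North-Holland: Amsterdam, 1970.
7. Powell, M.J.D.; Yuan, Y. A trust region algorithm for equality constrained optimization. *Math. Program.* **1991**, *49*, 189–211.
8. Goyens, F.; Eftekhari, A.; Boumal, N. Computing second-order points under equality constraints: Revisiting Fletcher's augmented Lagrangian. *arXiv* **2022**, arXiv:2204.01448.
9. Dennis, J.E.; El-Alem, M.; Williamson, K. A trust-region approach to nonlinear systems of equalities and inequalities. *SIAM J. Optim.* **1999**, *9*, 291–315.
10. Omojokun, E.O. Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints. Ph.D. Thesis, University of Colorado, Boulder, 1989.
11. Powell, M.J.D. A new algorithm for unconstrained optimization. In *Nonlinear Programming*; Rosen, J.B., Mangasarian, O.L., Ritter, K., Eds.; Academic Press: New York, 1970.
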